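# How Much Guidance Can GRPO Tolerate? The Breakdown Point of Guidance-Augmented GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Guidance-augmented GRPO (GA-GRPO) mixes on-policy rollouts with guided rollouts whose law is within total-variation distance $\delta$ of the policy. Annealing the guidance weight to zero removes the gradient bias. We ask whether the policy then learns the task. For tabular autoregressive softmax policies with binary rewards, rollout length $T\ge5$ and vocabulary size $V$, the answer changes at a breakdown point $\delta^\star$ satisfying

$$\frac1{T\,H_{V-1}}\le\delta^\star\le\frac1{(T-4)\,H_{V-1}},\qquad H_m=1+\frac12+\dots+\frac1m .$$

Below it, accuracy tends to one almost surely, for every task, initialisation and adaptive guidance. Above it, there are tasks and initialisations on which accuracy tends to zero with probability arbitrarily close to one. This happens although all rewards are correct, the guidance always outperforms the policy, and the bias vanishes. Both statements concern the sampled algorithm at any group size. We also show that fast annealing, a KL bound, or a simple token mask removes the breakdown.

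## 1 Introduction

GRPO [2] learns from differences between the rewards of several rollouts, so it receives little signal on questions that the model rarely solves. External guidance, such as a hint or an expert trace, supplies the missing successes. Torres, Almeida, Adams and Rocha [1] formalise this practice as GA-GRPO. They measure guidance by its divergence $\delta$ from the current policy, bound the gradient bias by a multiple of $\lambda\delta\sqrt T$, and recommend decreasing the guidance weight $\lambda$ during training.

Their analysis concerns gradients, and the gradient is small both when the model always succeeds and when it always fails. We therefore ask: *how large can the guidance divergence be before annealed GA-GRPO stops learning the task?*

The answer is asymptotically $1/(T\log V)$, and it comes from counting logit gaps. Rewarding a correct answer that the policy considers unlikely closes gaps at rate at least one. Penalising a wrong answer that is already unlikely widens gaps at up to $T$ positions at once. At each position, one unit of penalty can absorb $H_{V-1}$ units of later reward. Learning is guaranteed when $\delta TH_{V-1}<1$, and this count is tight up to four tokens.

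**Contributions.**

- We prove almost-sure convergence to accuracy one when $\delta TH_{V-1}<1$ (Theorem 1). Under the same condition we bound the time to escape from low accuracy at constant step size and weight (Theorem 2).
- We construct a collapse when $\delta(T-4)H_{V-1}>1$ (Theorem 3). This determines the breakdown point up to a factor $1+O(1/T)$, uniformly in $V$ (Corollary 1).
- We give conditions that prevent collapse at every divergence (Theorem 1(b), Corollary 2, Proposition 1).

**Organization.** Section 2 covers earlier work and Section 3 sets up the model. Section 4 contains the results and proofs, and Section 5 gives limitations. We report no experiments.

## 2 Related Work

**Guided RL for reasoning.** We take the estimator and the divergence from [1], but use none of its theorems. Agrawal et al. [3] document instability in uncorrected guided training and propose an importance correction.

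**Off-policy policy gradients.** The closest dynamical result is due to Arnal et al. [4]. They find the limit of expected off-policy REINFORCE for a fixed sampler and a single softmax over whole responses. Yao et al. [5] give a three-armed example, with non-binary rewards, that converges to a suboptimal arm. Cao et al. [6] study which corrections keep the optimum stationary. Bai et al. [7] allow a changing sampler, but use importance weights, KL regularisation and lower bounds on visitation probabilities. We treat the uncorrected, sampled, token-level update under an adaptive sampler. To our knowledge, no divergence threshold for it was known.

**Negative gradients and corruption.** Penalising an unlikely token moves probability to the leading token. This is the squeezing effect of Ren and Sutherland [8], and it drives our construction. Damping unlikely negative examples is also an existing idea [9]. Zhang et al. [10] prove an error floor for RL with corrupted rewards and transitions. Here the rewards and transitions are always truthful.

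**Techniques.** The term breakdown point comes from robust statistics [11]. Our potential applies Nesterov's smoothing [12] to a permutahedron, as in differentiable sorting [13]. Its harmonic weights recall cup games [14]. The growing cycles in our construction resemble unstable fluid models of queues [15]. The annealing condition has the form of Hajek's [16], and the crossing argument in Theorem 1 is standard [17].

## 3 Guidance-Augmented GRPO

### 3.1 Problem Formulation

Fix one question. A rollout is a string $o=a_1\cdots a_T$ over $\{1,\dots,V\}$, where $V\ge2$. Its prefixes are $s_t=a_1\cdots a_{t-1}$. A *task* is a reward $R(o)\in\{0,1\}$ that is not identically zero.

Each prefix $s$ of length less than $T$ has its own logits $\theta_s\in\mathbb R^V$ and next-token law $\pi_s=\operatorname{softmax}(\theta_s)$. The accuracy is $J(\theta)=\mathbb E_{\pi_\theta}R$. The score $S(o)=\nabla\log\pi_\theta(o)$ has block $e_{a_t}-\pi_{s_t}$ at $s_t$ and is zero elsewhere. Thus $\|S(o)\|\le\sqrt{2T}$ and $\mathbb E_{\pi_\theta}S=0$.

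A *leader* at $s$ is a token with maximal logit. The *gap* of a token is $\Delta_\theta(s,a)=\max\theta_s-\theta_s(a)$, and $\Delta_\theta(o)=\sum_t\Delta_\theta(s_t,a_t)$. We have

$$V^{-1}e^{-\Delta_\theta(s,a)}\le\pi_s(a)\le e^{-\Delta_\theta(s,a)},\qquad \sum_a\pi_s(a)\Delta_\theta(s,a)\le\log V. \tag{1}$$

The last inequality holds because the sum is at most the entropy of $\pi_s$.

### 3.2 The Guidance Process

In [1] the guided distribution changes with the policy, and its divergence is assumed bounded along the training trajectory. We take that constraint as the definition.

**Definition 1 (Guidance process).** A guidance process is a sequence of rollout distributions $\mu_k$, each determined by the history before step $k$. It has *divergence at most $\delta$* if $D_{\rm TV}(\mu_k,\pi_{\theta_k})\le\delta$ for all $k$. Its accuracy is $p_k=\mathbb E_{\mu_k}R$.

### 3.3 The GA-GRPO Estimator

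For $n\ge2$ independent rollouts from $\mu$, put

$$\widehat g(\mu)=\frac1n\sum_{i=1}^n\frac{R(o_i)-\bar R}{\sqrt{\bar R(1-\bar R)}}\,S(o_i),$$

where $\bar R$ is their mean reward. Set $\widehat g(\mu)=0$ if all rewards agree. GA-GRPO draws two independent groups and updates

$$\theta_{k+1}=\theta_k+\eta_k\widehat g_k,\qquad \widehat g_k=(1-\lambda_k)\,\widehat g(\pi_{\theta_k})+\lambda_k\,\widehat g(\mu_k).$$

The schedules $\eta_k>0$ and $\lambda_k\in[0,1]$ are deterministic. As in the bias analysis of [1], both groups use the unguided score, without importance weights.

### 3.4 Notation Table

| Symbol | Meaning |
|---|---|
| $H$ | The harmonic number $H_{V-1}$ |
| $J_k$, $p_k$ | Unguided and guided accuracy at step $k$ |
| $\Lambda_k$ | Cumulative guidance $\sum_{i<k}\eta_i\lambda_i$ |
| $U_\tau(o)$ | Number of positions with $\pi_{s_t}(a_t)<\tau$ under the current policy |
| $\mathbb E_k$ | Expectation given the history before step $k$ |

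## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Annealing).** $\sum_k\eta_k=\infty$, $\sum_k\eta_k^2<\infty$ and $\lambda_k\to0$.

**Assumption 2 (Few unlikely tokens in guided failures).** There are $\tau,j_0\in(0,1)$ and $0\le\nu<1/H$ such that $\mathbb E_{\mu_k}[U_\tau\mid R=0]\le\nu$ whenever $J_k\le j_0$ and $p_k<1$.

Each result states which assumptions it uses. Lemma 3 derives Assumption 2 from a divergence bound.

### 4.2 Drift of GA-GRPO

**Lemma 1 (Mean update).** *We have $\|\widehat g(\mu)\|\le\sqrt{2T}$. With $p=\mathbb E_\mu R$,*

$$\mathbb E\,\widehat g(\mu)=\omega(p)\operatorname{Cov}_\mu(R,S)=\omega(p)\,p(1-p)\big(\mathbb E_\mu[S\mid R=1]-\mathbb E_\mu[S\mid R=0]\big),$$

*where $\omega$ is a polynomial with $1\le\omega\le\sqrt n$ on $[0,1]$. The right side is read as zero if $p\in\{0,1\}$.*

*Proof.* With $l$ successes, $0<l<n$, the estimator is $\sqrt{l(n-l)}/n\le1/2$ times the difference between the mean scores of successes and failures. This gives the norm bound. Averaging over $l$ gives the formula, with

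$$\omega(p)=\sum_{l=1}^{n-1}\binom{n-2}{l-1}p^{l-1}(1-p)^{n-l-1}\frac{n-1}{\sqrt{l(n-l)}}.$$

This is an average of numbers in $[1,\sqrt n]$. ∎

**Lemma 2 (Log-accuracy).** *We have $\|\nabla\log J\|\le\sqrt{2T}$, $\nabla^2\log J\succeq-I$, and $\|\nabla J\|^2\ge bJ^2(1-J)^2$ with $b=2V^{-T}$.*

*Proof.* The gradient of $\log J$ is $\mathbb E_\pi[S\mid R=1]$. Its Hessian is $\mathbb E_\pi[\nabla^2\log\pi\mid R=1]+\operatorname{Cov}_\pi(S\mid R=1)$, and $\nabla^2\log\pi(o)\succeq-I$.

Let $v(s)$ be the success probability from $s$, and put $s_{T+1}=o$. Then $\partial J/\partial\theta_s(a)=\Pr_\pi(sa)\,(v(sa)-v(s))$. Hence

$$\|\nabla J\|_1=\mathbb E_\pi\sum_t|v(s_{t+1})-v(s_t)|\ge\mathbb E_\pi|R-J|=2J(1-J).$$

There are at most $2V^T$ coordinates, so Cauchy–Schwarz finishes the proof. ∎

**Lemma 3 (Divergence controls unlikely tokens).** *If the divergence is at most $\delta$ and $\delta TH<1$, then Assumption 2 holds with $\delta+j_0<1$.*

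*Proof.* On wrong rollouts, $\mu_k(o\mid R=0)\ge\mu_k(o)$. Therefore

$$\sum_o\min\{\mu_k(o\mid R=0),\pi_{\theta_k}(o)\}\ge1-\delta-J_k.$$

Since $0\le U_\tau\le T$ and $\mathbb E_\pi U_\tau\le TV\tau$, we may take $\nu=T(\delta+j_0+V\tau)$ with $j_0$ and $\tau$ small. ∎

The next lemma is the source of the harmonic number. Define

$$P=\Big\{q\in\mathbb R^V:\ \sum_aq_a=0,\quad\sum_{a\in A}q_a\le|A|\,(H_V-H_{|A|})\ \text{ for all nonempty }A\Big\}.$$

This set is compact, convex, invariant under permutations, and contains $0$. For $K>0$ put

$$\phi(x)=\max_{q\in P}\Big\{\langle q,x\rangle-\frac K2\|q\|^2\Big\},\qquad\Phi(\theta)=\sum_s\phi(\theta_s).$$

Then $\nabla\phi(x)$ is the Euclidean projection of $x/K$ onto $P$. In particular, $\nabla\Phi$ is $1/K$-Lipschitz.

**Lemma 4 (Harmonic potential).** *We have $0\le\Phi(\theta)\le H\|\theta\|_1$. If $q=\nabla\phi(x)$, $a^*$ is a leader of $x$, and $\Delta=x_{a^*}-x_a$, then*

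$$\min\{1,\Delta/K\}\le q_{a^*}-q_a\le\min\{H,\Delta/K\}.$$

*Proof.* Put $z=x/K$. The projection satisfies $\langle z-q,q'-q\rangle\le0$ for all $q'\in P$. Take $q'$ to be $q$ with coordinates $a^*$ and $a$ exchanged. For $d=q_{a^*}-q_a$ this gives $d^2\le d\Delta/K$, so $0\le d\le\Delta/K$. In particular, $q_{a^*}$ is a largest coordinate of $q$.

The constraints for singletons and their complements put every coordinate of a point of $P$ in $[-(V-1)/V,\ H_V-1]$. This interval contains $0$ and has length $H$. That proves $d\le H$ and, since $0\in P$, the bounds on $\Phi$.

For the lower bound let $a\ne a^*$. If $q+\varepsilon(e_{a^*}-e_a)\in P$ for some $\varepsilon>0$, the projection inequality gives $d\ge\Delta/K$. Otherwise, the constraint is tight for some set $A$ that contains $a^*$ but not $a$. Put $j=|A|$. Tightness gives $q_{a^*}\ge H_V-H_j$. The constraint for $A\cup\{a\}$ gives

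$$q_a\le(j+1)(H_V-H_{j+1})-j(H_V-H_j)=H_V-H_j-1.$$

Thus $d\ge1$. ∎

**Lemma 5 (Drift at low accuracy).** *Under Assumption 2, put $\zeta=(1-\nu H)/2$. Take any $K\ge T\log(V/\tau)/\zeta$ and let $j_*=\min\{j_0,e^{-K}V^{-T}\}$. Whenever $J_k\le j_*$,*

$$\langle\nabla\Phi(\theta_k),\mathbb E_k\widehat g_k\rangle\le-\zeta\lambda_kp_k(1-p_k).$$

*Proof.* Let $q_s=\nabla\phi(\theta_s)$ and $\psi_s(a)=\max q_s-q_s(a)$. Define

$$X(o)=-\langle\nabla\Phi,S(o)\rangle=\sum_t\Big(\psi_{s_t}(a_t)-\sum_a\pi_{s_t}(a)\psi_{s_t}(a)\Big).$$

By Lemma 4 and (1), each inner average lies in $[0,(\log V)/K]$.

A correct rollout has $\pi(o)\le j_*$, so $\Delta_\theta(o)\ge K$ by (1). The lower bound of Lemma 4 then gives $X(o)\ge1-T(\log V)/K>0$. For every rollout, the upper bound gives $X(o)\le HU_\tau(o)+T\log(1/\tau)/K$. Consequently

$$\operatorname{Cov}_{\mu_k}(R,X)\ge p_k(1-p_k)\Big(1-\nu H-\frac{T\log(V/\tau)}K\Big)\ge\zeta p_k(1-p_k).$$

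Since $\mathbb E_\pi X=0$, we also have $\operatorname{Cov}_\pi(R,X)=\mathbb E_\pi[RX]\ge0$. Apply Lemma 1 to both groups. ∎

### 4.3 A Self-Sustaining Guidance Plan

We first construct the collapse in a deterministic model that replaces each softmax by a distribution on its leaders. Theorem 3 transfers it to the sampled algorithm.

Fix $\rho\in(0,1)$ and a set $\mathcal W$ of *tracked* prefixes. A *plan* specifies, for each time $t\ge1$:

- a correct rollout $o^+(t)$, a wrong rollout $o^-(t)$, and a penalty rate $\rho(t)\in\{0,\rho\}$;
- for each $s\in\mathcal W$, logits $y_s(t)$ and a probability vector $\sigma_s(t)$ supported on the leaders of $y_s(t)$.

The logits are continuous. The other data are right-continuous and piecewise constant. Writing $\preceq$ for "is a prefix of", we require

$$\dot y_s=\sum_a\big(\mathbf 1[sa\preceq o^+]-\rho(t)\mathbf 1[sa\preceq o^-]\big)(e_a-\sigma_s). \tag{2}$$

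**Lemma 6 (Growing cycles).** *Let $T\ge5$ and $\rho(T-4)H>1$. There are a task depending only on $(T,V)$, a set $\mathcal W$, a plan and $\gamma>0$ with the following properties.*

1. *At time $t$, the $y$-gaps of any correct rollout at tracked prefixes sum to at least $\gamma t$.*
2. *If $\rho(t)>0$ and $s\in\mathcal W$ is a prefix of $o^-(t)$ but not of $o^+(t)$, then one coordinate of $y_s(t)$ exceeds all the others by at least $\gamma t$.*
3. *The switching times $u$ of the plan satisfy $\sum1/u<\infty$.*

*Proof.* The task has two branches. Rewards use up the gaps in one branch while penalties build larger gaps in the other. The branches then exchange roles.

Put $L=T-4$ and $N=L(V-1)+1$. Choose $\alpha>1$ and $0<\varepsilon<1/(6N)$ such that

$$\alpha(1+6N\varepsilon)\le\rho(LH-N\varepsilon). \tag{3}$$

**The task.** The branches begin with tokens $1$ and $2$. Within a branch, let $s_1$ be its one-token prefix, and obtain $s_{j+1}$ by appending token $V$ to $s_j$. Call $s_1,\dots,s_L$ the *spine*. The branch has $N$ *gates*: the prefixes $s_ji$ with $j\le L$ and $i<V$, and the prefix $s_LV$. No gate is a prefix of another.

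A rollout is correct exactly when it begins with $w11$ or $w221$ for some gate $w$. These strings have length at most $T$. Rollouts beginning with $w12$ or $w222$ are wrong. We name a rollout by such a prefix and pad it with 1s.

Track the spine nodes, the gates $w$, and the nodes $w2$. Throughout the plan,

$$y_w=x_w(e_2-e_1),\qquad y_{w2}=r_w(e_1-e_2),\qquad x_w\ge0,\quad r_w>0.$$

Thus $w11$ has gap at least $2x_w$, and $w221$ has gap at least $2r_w$.

**Two branch states.** A branch is *charged at scale $g$* if all its $x_w,r_w$ are at least $3\varepsilon g$ and each spine node has the form

$$y_s=\sum_{i=2}^Vd_i(e_1-e_i),\qquad0\le d_2\le\dots\le d_V,\qquad g\le d_V\le3g.$$

It is *primed at scale $g$* if all its $x_w,r_w$ are at least $\rho\varepsilon g$ and each spine node has the form $d(e_1-e_V)$ with $\rho\varepsilon g\le d\le g$. The coefficients may depend on the node.

A round at scale $g$ starts with an active branch charged at scale $g$ and an idle branch primed at scale $g/\alpha$. It will leave the first primed at scale $g$ and the second charged at scale $\alpha g$.

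Put $h=\varepsilon g$. Unless specified otherwise, $\sigma_s$ at a visited node is the point mass on the unique leader or, when $y_s=0$, on the token taken by $o^+$. At unvisited nodes any leader will do.

**Draining the active branch.** Treat $j=1,\dots,L$ in order. Let $y_1\ge\dots\ge y_V$ be the initial logits at $s_j$, and let $\bar y_i$ be the mean of the first $i$. For $i\ge2$ put

$$D_i=\bar y_i-y_i=d_i+\frac1i\sum_{l>i}d_l.$$

Then

$$D_i\ge g/V>h,\qquad\sum_{i=2}^VD_i=\sum_{l=2}^Vd_lH_{l-1}\ge Hg. \tag{4}$$

For $i=2,\dots,V$ in order, take $\sigma_{s_j}$ uniform on $\{1,\dots,i-1\}$. Use the gate $w=s_ji$, except that $w=s_{j+1}1$ when $i=V$ and $j<L$. Run two phases.

- *Feed.* For time $D_i-(1-\rho)h$, take $o^+=w11$ and apply no penalty in this branch. Then $x_w$ decreases at rate one, stopping if it reaches zero.
- *Close.* For time $h$, take $o^+=w221$ and $o^-=w12$, with penalty rate $\rho$. Then $x_w$ increases by $\rho h$ and $r_w$ decreases by $h$.

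At $s_j$, coordinate $i$ rises at rate $1$ during Feed and at rate $1-\rho$ during Close. It rises by $D_i$ in total, reaching $\bar y_i$. Meanwhile the first $i-1$ coordinates fall together from $\bar y_{i-1}$ to $\bar y_i$, so they remain leaders. Other spine nodes of this branch do not move. After $i=V$ we have $y_{s_j}=0$.

**Priming the active branch.** Next, for $j=L,\dots,1$ in order, take $o^+=s_j1221$ and $o^-=s_LV12$ for time $h$, with penalty rate $\rho$. Each of $s_j,\dots,s_L$ moves with velocity $\rho(e_1-e_V)$, and earlier spine nodes stay at zero. No $x_w$ decreases, and $r_{s_j1}$ decreases by $h$.

At the end, $y_{s_j}=j\rho h(e_1-e_V)$ and every $x_w$ is at least $\rho h$. Each $r_w$ has lost at most $2h$ during the round, so it has stayed at least $h$. The branch is primed at scale $g$.

**Charging the idle branch.** During the Feed phases, apply the following penalties to the idle branch at rate $\rho$, pausing whenever a Feed phase ends. For each of its gates, use $o^-=w12$ and $o^-=w222$ for time $3\alpha h/\rho$ each. Then use $o^-=s_LV12$ for time $\alpha g/\rho$.

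This takes time $\alpha g(1+6N\varepsilon)/\rho$. By (4), the Feed phases last at least $(LH-N\varepsilon)g$ in total, so (3) guarantees enough time. Set $\rho(t)=0$ for any remaining Feed time.

These penalties preserve all leaders in the idle branch and never reduce their margins. Each $x_w$ and $r_w$ gains at least $3\alpha h$. At each spine node, $d_i=6\alpha h\le\alpha g$ for $1<i<V$, and $d_V$ gains between $\alpha g$ and $2\alpha g$. The branch is charged at scale $\alpha g$.

**Verification.** Start at $t=1$ with one branch charged at scale $1$ and the other primed at scale $1/\alpha$. Run rounds at scales $1,\alpha,\alpha^2,\dots$. A round at scale $g$ has a bounded number of switches and lasts between $g$ and a constant times $g$. Hence $t\asymp g$ during that round, and property 3 follows.

We always have $r_w\ge\rho h/\alpha$. We also have $x_w\ge\rho h/\alpha$ unless $w$ is being fed or closed. During Feed, $w11$ has gap at least $(1-\rho)h$ at $s_j$. At time $u$ into Close, its gaps at $s_j$ and $w$ sum to at least

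$$(1-\rho)(h-u)+2\rho u\ge\rho(1-\rho)h.$$

This proves property 1 for small $\gamma$.

A tracked node visited only by the penalised rollout lies in the idle branch or, during priming, is one of $s_{j+1},\dots,s_L,s_LV$. Its leader has margin at least $\rho h/\alpha$. This proves property 2. ∎

### 4.4 Main Theorems

**Theorem 1 (Convergence).** *Under Assumption 1, $J_k\to1$ almost surely, for every task and initialisation, provided that one of the following holds.*

*(a) Assumption 2 holds. In particular, it suffices that the divergence is at most $\delta$ with $\delta TH<1$.*

*(b) The guidance is arbitrary, and $\sum_k\eta_ke^{-B\Lambda_k}=\infty$ for $B=T\sqrt n$.*

*Proof.* By Lemma 2,

$$\log J_{k+1}\ge\log J_k+\eta_k\langle\nabla\log J(\theta_k),\widehat g_k\rangle-T\eta_k^2.$$

The inner products are bounded and $\sum\eta_k^2<\infty$, so the martingale part of the accumulated right side converges almost surely. Lemmas 1 and 2 therefore give, for all $l>k$,

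$$\log\frac{J_l}{J_k}\ge\sum_{i=k}^{l-1}\eta_i\Big[(1-\lambda_i)bJ_i(1-J_i)^2-4B\lambda_ip_i(1-p_i)\Big]-\xi_k, \tag{5}$$

where the random variables $\xi_k$ are finite and tend to zero almost surely.

Fix $0<u<u'<1$. For large $i$, the bracket is bounded below by a positive constant whenever $J_i\in[u,u']$. Also $|\log J_{k+1}-\log J_k|\le2T\eta_k\to0$. Thus (5) excludes infinitely many downcrossings of $[u,u']$, and $J_k$ converges. A limit in $(0,1)$ would make the right side of (5) tend to infinity. It remains to exclude the event $\{J_k\to0\}$.

(a) On this event, Lemma 5 applies for all large $k$. Smoothness gives

$$\Phi(\theta_{k+1})\le\Phi(\theta_k)+\eta_k\langle\nabla\Phi(\theta_k),\widehat g_k\rangle+T\eta_k^2/K. \tag{6}$$

Since $\nabla\Phi$ is bounded, the martingale part again converges. As $\Phi\ge0$, we obtain $\sum_k\eta_k\lambda_kp_k(1-p_k)<\infty$. Then (5) bounds $\log J_k$ from below, a contradiction.

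(b) Put $A_k=\sum_{i<k}\eta_iJ_i$. On the same event, (5) gives a random $Z>0$ such that $J_k\ge Z\exp(bA_k/2-B\Lambda_k)$ for all $k$. Hence

$$Z\sum_k\eta_ke^{-B\Lambda_k}\le\sum_k(A_{k+1}-A_k)e^{-bA_k/2}<\infty,$$

because $A_k$ is increasing with bounded increments. This contradicts the hypothesis. ∎

**Theorem 2 (Escape without annealing).** *Let $\eta_k=\eta>0$ and $\lambda_k=\lambda>0$. Suppose the divergence is at most $\delta$, where $\delta TH<1$, and $p_k\ge p>0$ for all $k$. There are $j_*>0$ and $C$, depending only on $(\delta,T,V,\eta,\lambda,p)$, such that the first step with $J_k>j_*$ has expectation at most $C\|\theta_0\|_1$. Moreover, $\limsup_kJ_k\ge j_*$ almost surely.*

*Proof.* Take the constants of Lemma 3. When $J_k\le j_0$, we have $p_k(1-p_k)\ge v:=p(1-\delta-j_0)>0$. Choose $K$ in Lemma 5 to be at least $2\eta T/(\zeta\lambda v)$. By (6), while $J_k\le j_*$,

$$\mathbb E_k\Phi(\theta_{k+1})\le\Phi(\theta_k)-\eta\zeta\lambda v/2.$$

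Optional stopping and Lemma 4 give the bound with $C=2H/(\eta\zeta\lambda v)$. Restarting the argument at each deterministic step gives the last claim. ∎

**Theorem 3 (Collapse).** *Let $T\ge5$, $\delta\le1$ and $\delta(T-4)H>1$. There are a task and constants $c,p>0$, depending only on $(\delta,T,V,n)$, with the following property. Suppose that*

$$\sup_k\eta_k<\infty,\qquad\sum_k\eta_k=\infty,\qquad\sum_k\eta_ke^{-c\Lambda_k}<\infty. \tag{7}$$

*For every $\varepsilon>0$, there are an initialisation and a guidance process with divergence at most $\delta$ and accuracy $p_k\ge p$ such that*

$$\Pr\big(J_k\le\varepsilon e^{-c\Lambda_k}\text{ for all }k\big)\ge1-\varepsilon.$$

Condition (7) forces $\Lambda_k\to\infty$, so $J_k\to0$ on this event. It holds for all positive constant step sizes and weights. It also holds for $\eta_k=(k+1)^{-u}$ and $\lambda_k=(k+1)^{-u'}$ whenever $u,u'\ge0$ and $u+u'<1$.

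*Proof.* Choose $\rho<\delta$ with $\rho(T-4)H>1$, and take the plan of Lemma 6. Put

$$p=\delta-\rho,\qquad\beta=\omega(p)p(1-p),\qquad c=\gamma\beta/2.$$

For $M\ge1$, slow the plan down by a factor $M$ and replace $y(t)$ by $My(t/M)$, for $t\ge M$. This preserves (2) and properties 1 and 2. The reciprocals of the switching times now sum to $O(1/M)$. Constants below may depend on the schedule, but not on $k$ or $M$.

**The guidance.** Let $t_k=M+\beta\Lambda_k$ and $\beta_k=t_{k+1}-t_k$. Set $\theta_0=y(M)$ on $\mathcal W$ and zero elsewhere. With $o^\pm$, $\sigma$ and $\rho_k=\rho(t_k)$ read from the plan at time $t_k$, define

$$\mu_k=p\,\mathbf 1_{o^+}+(1-p)\rho_k\,\mathbf 1_{o^-}+(1-p)(1-\rho_k)\,\pi_{\theta_k}. \tag{8}$$

Here $\mathbf 1_o$ is a point mass. The divergence is at most $p+\rho=\delta$, and $p\le p_k\le p+J_k$.

Using $\mathbb E_\pi S=0$ and $\mathbb E_\pi[RS]=O(J_k)$, Lemma 1 gives

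$$\mathbb E_k[\theta_{k+1}-\theta_k]=\beta_k\big(S(o^+)-\rho_kS(o^-)\big)+O(\eta_kJ_k).$$

The on-policy update is nonzero with probability at most $nJ_k$. Since the step sizes are bounded, $\mathbb E_k\|\theta_{k+1}-\theta_k\|^2=O(\beta_k+\eta_kJ_k)$.

**The tracking error.** Let $z_k=\theta_k|_{\mathcal W}-y(t_k)$. Let $\chi_k$ indicate that the plan switches in $(t_k,t_{k+1}]$, and put $m_s=\mathbf 1[s\preceq o^+]-\rho_k\mathbf 1[s\preceq o^-]$. Comparing with (2),

$$\mathbb E_k[z_{k+1}-z_k]_s=-\beta_km_s(\pi_s-\sigma_s)+O(\eta_kJ_k+\chi_k). \tag{9}$$

Let $k^*$ be the first $k$ with $\|z_k\|>\gamma t_k/(4T)$, and consider $k<k^*$. Each tracked gap under $\theta_k$ is within $2\|z_k\|$ of its value under $y(t_k)$. Untracked gaps are nonnegative. Property 1 and (1) therefore give

$$J_k\le V^Te^{-\gamma t_k/2}. \tag{10}$$

We claim that $-m_s\langle z_{k,s},\pi_s-\sigma_s\rangle$ is bounded above by a constant.

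- If $m_s<0$, property 2 gives $\|\pi_s-\sigma_s\|\le2Ve^{-\gamma t_k/2}$. The claim follows because $\|z_k\|=O(t_k)$.
- If $m_s\ge0$, use (1) and the fact that $\sigma_s$ is supported on the leaders of $y_s$:

$$\langle z_{k,s},\pi_s-\sigma_s\rangle=\langle\theta_s,\pi_s-\sigma_s\rangle+\langle y_s,\sigma_s-\pi_s\rangle\ge-\log V.$$

Expanding the square and using (9) and (10), we obtain for $k<k^*$

$$\mathbb E_k\|z_{k+1}\|^2\le\|z_k\|^2+C\big(\beta_k+t_k\eta_ke^{-\gamma t_k/2}+t_k\chi_k\big).$$

**Summing the errors.** Put $Z_k=\|z_k\|^2/t_k^2$, so $Z_0=0$. Divide the last inequality by $t_{k+1}^2$ and sum up to the stopping time. For every $k$,

$$\mathbb EZ_{k\wedge k^*}\le C\sum_i\Big(\frac{\beta_i}{t_{i+1}^2}+\frac{\eta_ie^{-c\Lambda_i}}M+\frac{\chi_i}{t_{i+1}}\Big)=O(1/M).$$

The first sum is at most $\int_M^\infty t^{-2}dt$. The second is controlled by (7), and the third by property 3.

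Since $Z_{k^*}>(\gamma/(4T))^2$, we have $\Pr(k^*<\infty)=O(1/M)$. On the complement, (10) gives $J_k\le V^Te^{-\gamma M/2}e^{-c\Lambda_k}$ for all $k$. Take $M$ large. ∎

**Corollary 1 (Breakdown point).** *Fix $T\ge5$ and $V,n\ge2$. Let $\delta^\star$ be the supremum of those $\delta\in[0,1]$ for which $J_k\to1$ almost surely for every task, initialisation, schedule satisfying Assumption 1, and guidance of divergence at most $\delta$. Then*

$$\frac1{TH_{V-1}}\le\delta^\star\le\frac1{(T-4)H_{V-1}}.$$

*Proof.* The lower bound is Theorem 1(a). For the upper bound, apply Theorem 3 with $\eta_k=(k+1)^{-2/3}$ and $\lambda_k=(k+1)^{-1/6}$. ∎

**Corollary 2 (Removing the breakdown).** *Under Assumption 1, $J_k\to1$ almost surely in each of the following cases.*

*(a) $\mathrm{KL}(\mu_k\|\pi_{\theta_k})\le D$ for all $k$, for some finite constant $D$.*

*(b) The guidance is arbitrary, and in wrong guided rollouts the score terms of tokens with $\pi_{s_t}(a_t)<\tau$ are omitted, for any fixed $\tau\in(0,1)$.*

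*Proof.* (a) We have $\mathbb E_{\mu_k}[-\log\pi_{\theta_k}]\le D':=D+T\log V$. Hence $p_k\log(1/J_k)\le D'$ and $\mathbb E_{\mu_k}U_\tau\le D'/\log(1/\tau)$. Assumption 2 holds with $j_0=e^{-2D'}$ and $\nu=2D'/\log(1/\tau)$, for small $\tau$.

(b) Lemma 1 holds with the masked score, whose norm is still at most $\sqrt{2T}$. In Lemma 5, the term $HU_\tau$ disappears for wrong guided rollouts, so that lemma holds with $\nu=0$. The proof of Theorem 1(a) then applies unchanged. ∎

The last result explains why an analysis with a fixed sampler can miss the collapse. It is an autoregressive counterpart of the mean-baseline case in [4].

**Proposition 1 (Frozen guidance).** *Let $\eta_k=\eta$, $\lambda_k=1$ and $\mu_k=\mu$, with accuracy $p$. Almost surely, every wrong rollout satisfies*

$$\limsup_k\frac1k\log\pi_{\theta_k}(o)\le-\eta p\,\mu(o).$$

*In particular, $J_k\to1$ exponentially fast if $\mu$ has full support.*

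*Proof.* Put $m(o)=\omega(p)\mu(o)(R(o)-p)$ and $m(s)=\sum_{o\succeq s}m(o)$, so $m$ vanishes at the empty prefix. Let $\bar\pi_s$ be the average of $\pi_s$ over the first $k$ steps, and put $v_s(a)=m(sa)-m(s)\bar\pi_s(a)$. Lemma 1 and the martingale strong law give $\theta_k/(\eta k)-v\to0$, where $v$ depends on $k$.

The coordinates of $v_s$ sum to zero, so $\Delta_v(s,a)\ge\max\{0,-v_s(a)\}$. It follows that

$$\min\{m(sa),0\}\ge\min\{m(s),0\}-\Delta_v(s,a).$$

Summing along a wrong rollout gives $\Delta_v(o)\ge-m(o)\ge p\mu(o)$. Apply (1). ∎

### 4.5 Discussion

**The safe divergence is small.** For the rollout length $T=1024$ used in [1] and a vocabulary of 150,000 tokens, $H\approx12.5$ and $\delta^\star\approx7.8\times10^{-5}$. The divergence caps studied in [1] range from $0.1$ to $0.5$. Caps of that size do not by themselves guarantee learning, even for tabular policies.

**Better guidance and vanishing bias do not suffice.** For $\varepsilon<p$, the guidance in Theorem 3 outperforms the policy throughout the collapse. It usually leaves the question unchanged, and otherwise supplies a text from a timetable fixed in advance. Under Assumption 1 the bias it introduces tends to zero. Yet with the same initialisation and step sizes, unguided GRPO learns the task almost surely, by Theorem 1(b).

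**Collapse needs both large divergence and slow annealing.** Theorems 1(b) and 3 involve the same series, $\sum_k\eta_ke^{-C\Lambda_k}$, with different constants $C$. When both the step size and the weight decay like $1/k$, as in the theory of [1], $\Lambda_k$ is bounded and no divergence causes collapse. The breakdown point matters when guidance is meant to have a lasting effect.

## 5 Conclusion

Annealed GA-GRPO has breakdown point $(1+O(1/T))/(TH_{V-1})$. What governs it is the number of unlikely tokens in failed guided rollouts.

The collapse is a worst-case result. It uses a designed task, an initial policy of very low accuracy, and guidance that changes over time. We have not shown that natural hints cause it. Our guarantees also assume tabular logits. In language models, Tian et al. [18] found that a related mask, based on probability ratios, did not alone prevent collapse. The breakdown point under shared parameters remains open.
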